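# A Canonical Form for the Linear Time-Invariant Distributed Optimization Algorithms That Attain the Chebyshev Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Sundararajan, Van Scoy, and Lessard parameterized the linear time-invariant distributed optimization algorithms in which identical agents store two states and use one gradient and one communication round per iteration. We remove the limit on the number of states and determine how many are needed to reach the Chebyshev rate $\rho=(\sqrt{\kappa\chi}-1)/(\sqrt{\kappa\chi}+1)$, which no algorithm in this class can beat. Rates are worst cases over smooth strongly convex functions with condition number $\kappa>1$, fixed undirected weighted graphs with Laplacian condition number $\chi>1$, and reachable initial states. We give a canonical form that, up to transfer function equivalence, contains exactly the algorithms with rate $\rho$. Each couples one fixed dual heavy-ball recursion to a local method determined by a Zames–Falb multiplier. Such algorithms exist if and only if $\min\{\kappa,\chi\}\ge(1+\rho)^2$, and in particular whenever $\kappa,\chi\ge4$. In this range, four states are necessary and sufficient if $\kappa\ne\chi$, and three if $\kappa=\chi$. With fewer states, the rate is bounded away from $\rho$.

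## 1 Introduction

Suppose that $n$ agents, each knowing one function $f_i:\mathbb R^d\to\mathbb R$, exchange messages over an undirected graph in order to compute
$$
x^\star=\operatorname*{arg\,min}_{x\in\mathbb R^d}\ \frac1n\sum_{i=1}^n f_i(x).
$$
Sundararajan, Van Scoy, and Lessard [1] showed that EXTRA, NIDS, DIGing, and related methods belong to one five-parameter family with two states per agent. They chose two states because a single state cannot give exact convergence on general graphs. We ask the corresponding questions about speed. How many states does a fastest algorithm need, and is there a canonical form for all fastest algorithms?

In terms of the condition numbers $\kappa$ of the functions and $\chi$ of the graph, the optimal number of communication rounds per digit of accuracy has order $\sqrt{\kappa\chi}$ [2]. Single-loop methods attain this order [3, 4]. Exact worst-case rates are known for particular methods such as DIGing and AugDGM [5]. The decomposition in [6] describes convergent algorithms with any number of states, but does not identify the fastest ones.

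The closest work in method is the Nevanlinna–Pick synthesis of Zhang et al. [7] and Ozaslan et al. [8]. For example, [8] constructs a three-state method with rate $(\kappa-1)/(\kappa+1)$ when $\chi<\kappa/2$. The closest work in aim concerns other problems. Sarlette [9] showed that one extra state optimally accelerates symmetric linear iterations. Lessard and Seiler [10] showed that no centralized linear method certified by the off-by-one multiplier improves on triple momentum [11]. Grimmer, Jo, and Park [12] study uniqueness of optimal centralized methods.

Our contribution is a necessary and sufficient description of the distributed algorithms that attain the Chebyshev rate, together with their exact memory requirement. The description concerns true worst-case rates and does not assume a particular convergence certificate.

**Algorithm properties.** We use the state-space model of [1] with an arbitrary number of states.

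- **P1.** Agent $i$ stores $N<\infty$ vectors of length $d$, collected in $\xi_i^k$.
- **P2.** All agents and coordinates use the same constant real matrices:
$$
\begin{aligned}
\xi_i^{k+1}&=A_0\xi_i^k+B_0u_i^k+\sum_jL_{ij}(A_1\xi_j^k+B_1u_j^k),\\
y_i^k&=C_0\xi_i^k+\sum_jL_{ij}C_1\xi_j^k,\qquad u_i^k=\nabla f_i(y_i^k).
\end{aligned}\tag{1}
$$
- **P3.** Either $B_1=0$ or $C_1=0$, so an iteration needs one communication round.

Here $L$ is the graph Laplacian, and Kronecker products with $I_d$ are omitted. The matrices may depend on $\kappa$ and $\chi$, but on nothing else about the problem.

### 1.1 Canonical form

Fix $\kappa>1$ and $\chi>1$, and write $\mathcal I=[1/\chi,1]$ and $\mathcal I_0=\{0\}\cup\mathcal I$. After rescaling, the usual assumptions read as follows.

**Assumption 1.** Each $f_i$ is $1$-strongly convex and has a $\kappa$-Lipschitz gradient. The matrix $L$ is symmetric, its kernel is spanned by $\mathbf 1$, and its other eigenvalues lie in $\mathcal I$.

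Define
$$
\rho=\frac{\sqrt{\kappa\chi}-1}{\sqrt{\kappa\chi}+1},\qquad
s(z)=\frac{z-\rho}{z+\rho},\qquad
\epsilon=s(1)=\frac1{\sqrt{\kappa\chi}}.
$$
We call $\rho$ the *Chebyshev rate*, since it is the classical rate of Chebyshev iteration on the dual of a quadratic problem.

The parameter of our canonical form is a real rational function $\Pi$ with $\Pi(\infty)=1$. It determines the strictly proper filter
$$
K(z)=\frac{1-s(z)\Pi(z)}{1-\kappa\,s(z)\Pi(z)}.\tag{2}
$$

> **Canonical Form.** Agent $i$ stores $w_i^k$, $w_i^{k-1}$, and the state of a minimal realization of $K$, whose output is $v_i^k$. All states may be initialized to zero.
>
> *Gradient step*
> $$y_i^k=v_i^k+w_i^k/\kappa,\qquad g_i^k=\nabla f_i(y_i^k)-w_i^k\tag{C.1}$$
> *Communication step*
> $$w_i^{k+1}=w_i^k+\rho^2(w_i^k-w_i^{k-1})-(1+\rho)^2\sum_jL_{ij}(y_j^k-g_j^k)\tag{C.2}$$
> *Filter step*
> $$\text{feed }g_i^k\text{ to }K\text{ to obtain }v_i^{k+1}\tag{C.3}$$

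Each agent transmits one vector per iteration. Step (C.2) has the tuning of the dual heavy-ball method (compare [13]), with $y_j^k-g_j^k$ in place of an exact local minimizer.

To state the conditions on $\Pi$, let $0<\varrho<1$. Two series
$$
H_1(z)=1-\sum_{j\ge1}h_{1,j}z^{-j},\qquad H_2(z)=1-\sum_{j\ge1}h_{2,j}z^{-j}
$$
with $h_{1,j},h_{2,j}\ge0$ form a *$\varrho$-pair* if
$$
\sum_{j\ge1}\varrho^{-2j}h_{1,j}\le1,\qquad
\sum_{j\ge1}\varrho^{-2j}h_{1,j}h_{2,j+l}\le h_{2,l}\quad(l\ge1),\tag{3}
$$
and the same inequalities hold with the subscripts 1 and 2 exchanged.

The inequalities indexed by $l$ say that every nonconstant Laurent coefficient of $H_1(\varrho^2/z)H_2(z)$ is nonpositive. This product is an exponentially weighted Zames–Falb multiplier [14, 15]. The first inequality gives, for $H=H_1$ or $H_2$,
$$
|H(z)-1|\le\varrho^2/|z|\quad(|z|\ge\varrho^2),\qquad 1-\varrho^2\le H(1)\le1.\tag{4}
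$$

**Technical conditions.**

- **T1.** $\Pi=H_2/H_1$ for some $\rho$-pair.
- **T2.** $\Pi(1)=\sqrt{\chi/\kappa}$.

### 1.2 Main results

Write $A(\lambda)=A_0+\lambda A_1$, and similarly for $B$ and $C$. As in [1], two algorithms are *equivalent* if they have the same transfer function
$$
G_\lambda(z)=C(\lambda)\bigl(zI-A(\lambda)\bigr)^{-1}B(\lambda).
$$
A network state is *reachable* if some finite sequence of inputs $u^k$ produces it from the zero state. This covers the zero state and every state left by an earlier objective or by transient gradient errors.

**Definition 1 (Rate).** The *rate* of an algorithm is the supremum of
$$
\limsup_{k\to\infty}\|y^k-\mathbf 1\otimes x^\star\|^{1/k}
$$
over all $n$ and $d$, all problems satisfying Assumption 1, and all reachable initial states.

Equivalent algorithms have the same rate, because they have the same input–output trajectories from reachable states.

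**Theorem 1 (Sufficiency).** *Let $\Pi$ be rational and satisfy T1–T2. Then the canonical form satisfies P1–P3 with $N=3+\deg\Pi$. Under Assumption 1 and from every reachable initial state,*
$$
\|y^k-\mathbf 1\otimes x^\star\|=O(k\rho^k).
$$

**Theorem 2 (Necessity).** *Suppose an algorithm satisfies P1–P3 and has rate at most $\rho$. Then its rate equals $\rho$, and it is equivalent to the canonical form for exactly one rational $\Pi$. This $\Pi$ satisfies T1–T2, and the algorithm has at least $3+\deg\Pi$ states.*

Section 2 develops the frequency-domain facts behind Theorem 2 and deduces the state counts. Section 3 gives the algorithms with the fewest states explicitly. The theorems are proved in Appendices 5.1 and 5.2.

## 2 Transfer function interpretation

We use the standard loop transformation, as in [7, 8]:
$$
p=\kappa y-u,\qquad q=u-y.
$$
Along an eigenvector of $L$ with eigenvalue $\lambda$, the relation $y=G_\lambda u$ becomes
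$$
q=-F_\lambda p,\qquad F_\lambda=\frac{1-G_\lambda}{1-\kappa G_\lambda}.
$$
The functions $F_\lambda$ and $G_\lambda$ determine each other. They have the same degree in $z$, which is at most $N$.

Call a series $\sum_{k\ge0}c_k(\lambda)z^{-k}$ *local* if each $c_k$ is a real polynomial of degree at most $k$. Local series form a ring, in which every element with nonzero constant term is invertible. By P3, the coefficient $C(\lambda)A(\lambda)^{k-1}B(\lambda)$ has degree at most $k$. Hence $G_\lambda$ and $F_\lambda$ are local, and $F_\lambda(\infty)=1$.

For the canonical form, put $r=v-g$ and $\nu=1-1/\kappa$. Equations (C.1) and (2) give
$$
p=\kappa v-g,\qquad r=s\Pi\,p,\qquad q=\nu w-r,\qquad y-g=r+w/\kappa.\tag{5}
$$
Let $P_a(z)=(z-1)(z-\rho^2)+(1+\rho)^2az$. Then (C.2) reads $P_{\lambda/\kappa}w=-(1+\rho)^2\lambda z\,r$. Eliminating $w$ and $r$ yields $F_\lambda=\Pi Q^\star_\lambda$, where
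$$
Q^\star_\lambda=s\,\frac{P_\lambda}{P_{\lambda/\kappa}}
=s\,\frac{(1-\lambda)s^2+\lambda-\epsilon^2}{(1-\lambda/\kappa)s^2+\lambda/\kappa-\epsilon^2}.\tag{6}
$$

For $1/\chi<\lambda<1$, this function has three zeros and three poles, all distinct and all on the circle $|z|=\rho$. By (4), a function satisfying T1 has no zero or pole in $|z|>\rho^2$. No cancellation is possible, so for rational $\Pi$ satisfying T1,
$$
\deg(\Pi Q^\star_\lambda)=3+\deg\Pi\qquad(1/\chi<\lambda<1).\tag{7}
$$

The converse takes three steps. First, fast convergence forces one multiplier to work for all eigenvalues at once.

**Lemma 1 (Multiplier).** *Suppose an algorithm satisfies P1–P3 and has rate less than $\varrho$, where $\varrho<1$.*

1. *Each $F_\lambda$, $\lambda\in\mathcal I_0$, is analytic on $|z|\ge\varrho$. Moreover, $F_0(1)=1/\kappa$ and $F_\lambda(1)=1$ for $\lambda\in\mathcal I$.*
2. *There is a $\varrho$-pair such that $\operatorname{Re}(F_\lambda H_1/H_2)\ge0$ on $|z|\ge\varrho$ for all $\lambda\in\mathcal I_0$.*

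Second, at the Chebyshev rate these conditions and locality leave only one solution.

**Lemma 2 (Rigidity).** *Let $Q_\lambda$ be a local series with constant term $1$. For each $\lambda\in\mathcal I_0$, suppose that it converges and has nonnegative real part on $|z|>\rho$. Suppose also that, for some $M>0$,*
$$
Q_0(1)=M/\kappa,\qquad Q_\lambda(1)=M\quad(\lambda\in\mathcal I).
$$
*Then $M=\sqrt{\kappa/\chi}$ and $Q_\lambda=Q^\star_\lambda$.*

Third, the conclusion extends to sequences of algorithms.

**Lemma 3 (Limits).** *Consider a sequence of algorithms satisfying P1–P3 whose rates have limit superior at most $\rho$. There is a possibly irrational $\Pi$ satisfying T1–T2 such that, along a subsequence, $F_\lambda\to\Pi Q^\star_\lambda$ coefficientwise for all $\lambda\in\mathcal I_0$. If every algorithm has at most $N$ states, then $\Pi$ is rational and $3+\deg\Pi\le N$.*

The lemmas are proved in Appendices 5.3–5.5. Let $\rho_N$ be the infimum of the rates of algorithms satisfying P1–P3 with at most $N$ states, and let $\rho_\infty=\inf_N\rho_N$.

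**Corollary 1 (Number of states).**

1. *If $\min\{\kappa,\chi\}<(1+\rho)^2$, then $\rho_\infty>\rho$.*
2. *If $\min\{\kappa,\chi\}\ge(1+\rho)^2$ and $\kappa\ne\chi$, then $\rho_3>\rho_4=\rho_\infty=\rho$, and a four-state algorithm attains $\rho$.*
3. *If $\kappa=\chi$, then $\rho_2>\rho_3=\rho_\infty=\rho$. Up to equivalence, exactly one three-state algorithm attains $\rho$.*

**Proof of Corollary 1.** Theorem 2 gives $\rho_\infty\ge\rho$. By (4), conditions T1–T2 imply
$$
1-\rho^2\le\sqrt{\chi/\kappa}\le(1-\rho^2)^{-1}.\tag{8}
$$
Since $1-\rho^2=(1+\rho)^2/\sqrt{\kappa\chi}$, this is equivalent to $\min\{\kappa,\chi\}\ge(1+\rho)^2$. Lemma 3 therefore proves the first claim.

Conversely, assume (8) and set
$$
\beta_1=\max\{0,\,1-\sqrt{\kappa/\chi}\},\qquad
\beta_2=\max\{0,\,1-\sqrt{\chi/\kappa}\}.\tag{9}
$$
Both numbers lie in $[0,\rho^2]$, so $H_1=1-\beta_1/z$ and $H_2=1-\beta_2/z$ form a $\rho$-pair. The ratio $H_2/H_1$ satisfies T2. It has degree one if $\kappa\ne\chi$ and degree zero otherwise, so Theorem 1 gives the required algorithms.

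Finally, Lemma 3 rules out $\rho_2=\rho$. If $\rho_3=\rho$, it gives a constant $\Pi$, which must equal $\Pi(\infty)=1$. Then T2 forces $\kappa=\chi$. By Theorem 2, every three-state algorithm with rate $\rho$ likewise has $\Pi=1$, which proves uniqueness. ∎

## 3 Constructing algorithms with the fewest states

For $\kappa\ne\chi$, Theorem 2 shows that every four-state algorithm with rate $\rho$ has
$$
\Pi(z)=\frac{z-\beta_2}{z-\beta_1},\qquad 1-\beta_2=\sqrt{\chi/\kappa}\,(1-\beta_1).
$$
All such algorithms therefore lie in a one-parameter family. Every member with $\beta_1,\beta_2\in[0,\rho^2]$ attains $\rho$. Substituting into (2) turns (C.3) into
$$
v^{k+1}=v^k+\frac{\rho(\beta_1+\kappa\beta_2)}{\kappa-1}(v^k-v^{k-1})
-\frac{2\rho+\beta_2-\beta_1}{\kappa-1}\,g^k
+\frac{\rho(\beta_1+\beta_2)}{\kappa-1}\,g^{k-1}.\tag{10}
$$
The terms with index $k-1$ can be stored as one vector, so (10) uses two states.

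For $\kappa=\chi$, the unique three-state algorithm uses the gradient step
$$
v^{k+1}=v^k-\frac{2}{\kappa+1}\,g^k.
$$

**Remark 1 (The threshold).** If $\chi=(1+\rho)^2$, then $\rho=1-1/\sqrt\kappa$ and $\Pi(1)=1-\rho^2$. Conditions (3) force $H_1=1$ and $H_2=1-\rho^2/z$. The algorithm with rate $\rho$ is then unique up to equivalence, whatever the number of states. Its filter (10) is the triple momentum method [11].

**Remark 2 (Two states).** The five-parameter form of [1] has $G_0(z)=-\alpha/(z-1)$. On identical quadratics it reduces to gradient descent, so its rate is at least $(\kappa-1)/(\kappa+1)$. When $\kappa>\chi\ge4$, two further states therefore increase the distance of the rate from $1$ by a factor of at least $(\kappa+1)/(\sqrt{\kappa\chi}+1)$.

### 3.1 Example: $\kappa=9$ and $\chi=4$

Here $\rho=5/7$, and (9) gives $\beta_1=0$ and $\beta_2=1/3$. With the agents' variables stacked, the algorithm is
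$$
\begin{aligned}
y^k&=v^k+\tfrac19w^k,\qquad g_i^k=\nabla f_i(y_i^k)-w_i^k,\\
w^{k+1}&=w^k+\tfrac{25}{49}(w^k-w^{k-1})-\tfrac{144}{49}L(y^k-g^k),\\
v^{k+1}&=v^k+\tfrac{15}{56}(v^k-v^{k-1})-\tfrac{37}{168}g^k+\tfrac5{168}g^{k-1}.
\end{aligned}
$$
The form of [1] cannot beat $4/5$ for these values. Three-state algorithms are bounded away from $5/7$, and no number of states improves on $5/7$.

## 4 Conclusion

When $\min\{\kappa,\chi\}\ge(1+\rho)^2$, the benefit of adding states to the model of [1] ends at exactly four states, or three if $\kappa=\chi$. Up to equivalence, all fastest algorithms share the communication step (C.2) and differ only in the local filter.

We have shown that the gaps in Corollary 1 are positive, but have not computed them. In particular, we do not determine the best rate below the threshold. The necessity results do not cover time-varying or nonlinear algorithms, or algorithms tuned to one known graph.

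## 5 Appendix

### 5.1 Proof of Theorem 1

The filter $K$ has the same degree as $s\Pi$, namely $1+\deg\Pi$. Together with $w^k$ and $w^{k-1}$, this gives $3+\deg\Pi$ states. The algorithm has the form (1) with $C_1=0$.

Since the initial state is reachable, we may extend the trajectory to all $k\in\mathbb Z$. All signals vanish for sufficiently negative $k$, and the linear equations, with $g=u-w$, hold for every $k$. The equation $u_i^k=\nabla f_i(y_i^k)$ holds for $k\ge0$.

The constant signals
$$
y^\star=\mathbf 1\otimes x^\star,\quad u_i^\star=w_i^\star=\nabla f_i(x^\star),\quad g^\star=0,\quad v^\star=y^\star-w^\star/\kappa
$$
satisfy (C.1) and (C.2). They also satisfy $(z+\rho)H_1r=(z-\rho)H_2p$, because $p^\star=\kappa r^\star$ and $\kappa\epsilon\Pi(1)=1$. From now on, $p,q,r,w$ denote deviations from these constant values. They are bounded for $k<0$, and $w^k$ lies in the range of $L$.

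**An inequality for the gradients.** The function
$$
\phi(y)=\sum_i\bigl(f_i(y_i)-f_i(x^\star)\bigr)-\langle u^\star,y-y^\star\rangle-\tfrac12\|y-y^\star\|^2
$$
is convex with a $(\kappa-1)$-Lipschitz gradient, and $\nabla\phi(y^k)=q^k$ for $k\ge0$. Let $(\bar y^k,\bar p^k,\bar q^k)$ equal $(y^k,p^k,q^k)$ for $k\ge0$ and $(y^\star,0,0)$ for $k<0$. Define
$$
a_k=(\kappa-1)\phi(\bar y^k)-\tfrac12\|\bar q^k\|^2,\quad
b_k=\langle\bar q^k,\bar p^k\rangle-a_k,\quad
\Delta_{ij}=b_i+a_j-\langle\bar q^i,\bar p^j\rangle.
$$
Using $\bar p^k+\bar q^k=(\kappa-1)(\bar y^k-y^\star)$, we obtain
$$
\Delta_{ij}=(\kappa-1)\bigl[\phi(\bar y^j)-\phi(\bar y^i)-\langle\bar q^i,\bar y^j-\bar y^i\rangle\bigr]-\tfrac12\|\bar q^i-\bar q^j\|^2\ge0.
$$
This is the standard inequality for smooth convex functions [16]. Taking one index negative shows that $a_k,b_k\ge0$. Also, $\Delta_{ij}=0$ if $i=j$ or if both indices are negative.

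Expanding the two filters gives
$$
\begin{aligned}
\langle(H_1\bar q)^k,(H_2\bar p)^k\rangle={}&H_2(1)(H_1b)_k+H_1(1)(H_2a)_k\\
&+\sum_{l\ge1}\bigl(h_{2,l}\Delta_{k,k-l}+h_{1,l}\Delta_{k-l,k}\bigr)-\sum_{i,j\ge1}h_{1,i}h_{2,j}\Delta_{k-i,k-j}.
\end{aligned}
$$
Multiply by $\rho^{-2k}$ and sum over $0\le k<T$. All sums converge absolutely. The terms in $a$ and $b$ have a nonnegative sum by the first inequality in (3). For $0\le m<T$, the total coefficient of $\Delta_{m,m-l}$ is at least
$$
\rho^{-2m}\Bigl(h_{2,l}-\sum_{i\ge1}\rho^{-2i}h_{1,i}h_{2,i+l}\Bigr)\ge0,
$$
and the coefficient of $\Delta_{m-l,m}$ is nonnegative by symmetry. Hence
$$
\sum_{k=0}^{T-1}\rho^{-2k}\langle(H_1\bar q)^k,(H_2\bar p)^k\rangle\ge0\qquad(T\ge0).\tag{11}
$$

**An energy identity.** Put $\hat p_k=\rho^{-k}(H_2p)^k$. Define $\hat q_k,\hat r_k,\hat w_k$ in the same way, using $H_1$. These sequences decay geometrically as $k\to-\infty$.

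We have $\hat r_{k+1}+\hat r_k=\hat p_{k+1}-\hat p_k$. With $X_k=(\hat p_k-\hat r_k)/2$, this and (5) give
$$
\hat p_k=X_{k+1}+X_k,\qquad\hat r_k=X_{k+1}-X_k,\qquad\hat q_k=\nu\hat w_k-\hat r_k.
$$
Let $c=(1+\rho)^2/\rho$ and $D=c(L/\kappa-\epsilon^2I)$. The matrix $D$ is positive semidefinite on the range of $L$. Equation (C.2) becomes
$$
\hat w_{k+1}-2\hat w_k+\hat w_{k-1}+D\hat w_k=-cL\hat r_k.
$$
Summing over earlier times, with $S_k=\sum_{j<k}\hat w_j$, gives
$$
\hat w_k-\hat w_{k-1}+DS_k=-cLX_k.\tag{12}
$$
Let $L^\dagger$ be the pseudoinverse of $L$, and define
$$
V_k=\|X_k\|^2+\frac\nu c\Bigl(\langle\hat w_k,L^\dagger\hat w_{k-1}\rangle+\langle S_k,L^\dagger DS_k\rangle\Bigr).
$$
Adding (12) at times $k$ and $k+1$ shows that
$$
\begin{aligned}
V_{k+1}-V_k&=\langle\hat r_k,\hat p_k\rangle+\frac\nu c\bigl\langle\hat w_k,L^\dagger\bigl(\hat w_{k+1}-\hat w_{k-1}+D(S_{k+1}+S_k)\bigr)\bigr\rangle\\
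&=\langle\hat r_k-\nu\hat w_k,\hat p_k\rangle=-\langle\hat q_k,\hat p_k\rangle.
\end{aligned}\tag{13}
$$

To bound $V_k$ from below, project onto an eigenspace with $\lambda\in\mathcal I$, where $D$ acts as a scalar $D_\lambda\ge0$. There, (12) and the Cauchy–Schwarz inequality give
$$
\|\hat w_k-\hat w_{k-1}\|^2\le(D_\lambda+c\lambda\nu)\Bigl(D_\lambda\|S_k\|^2+\frac{c\lambda}\nu\|X_k\|^2\Bigr).
$$
The first factor equals $c(\lambda-\epsilon^2)\le c(1-\epsilon^2)=4$. This eigenspace therefore contributes at least $\frac{\nu}{4c\lambda}\|\hat w_k+\hat w_{k-1}\|^2$ to $V_k$. The kernel of $L$ contributes a nonnegative amount. Together with the definition of $V_k$, this gives
$$
\|\hat w_k+\hat w_{k-1}\|^2\le\frac{4c}\nu V_k,\qquad
\|X_k\|^2\le V_k+\frac{\nu\chi}c\|\hat w_k\|\,\|\hat w_{k-1}\|.\tag{14}
$$

**Convergence.** Let $E_T=(1+\max_{0\le k\le T}V_k)^{1/2}$. Below, $C$ denotes constants independent of $k$ and $T$. By (14), $\|\hat w_k\|$ and $\|X_k\|$ are at most $C(k+1)E_T$ for $0\le k\le T$. The same bound follows for $\hat p_k$ and $\hat q_k$ when $k<T$.

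By (3),
$$
\|\hat p_k-\rho^{-k}(H_2\bar p)^k\|\le C\rho^{-k}\sum_{j>k}h_{2,j}\le C\rho^k,
$$
and likewise for $\hat q_k$. Combining (11) and (13), we find for $k\le T$ that
$$
V_k\le V_0+CE_T\sum_{j\ge0}(j+1)\rho^j.
$$
Thus $E_T^2\le C(1+E_T)$, so $E_T$ is bounded. It follows that $H_2\bar p$ and $H_1\bar q$ are $O(k\rho^k)$.

Finally, (3) gives $\sum_jh_{2,j}\rho^{-j}\le\rho$, and therefore
$$
(1-\rho)\max_{0\le j\le k}\rho^{-j}\|p^j\|\le\max_{0\le j\le k}\rho^{-j}\|(H_2\bar p)^j\|=O(k).
$$
The same holds for $q$. Since $y^k-y^\star=(p^k+q^k)/(\kappa-1)$, the theorem follows. ∎

### 5.2 Proof of Theorem 2

Apply Lemma 3 to the constant sequence. This gives $F_\lambda=\Pi Q^\star_\lambda$ on $\mathcal I_0$, where $\Pi$ is rational, satisfies T1–T2, and has $3+\deg\Pi\le N$. The coefficients on both sides are polynomials in $\lambda$, so the identity holds for all $\lambda$. The algorithm is thus equivalent to the canonical form.

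Since $Q_0^\star=s$, the parameter $\Pi=F_0/s$ is unique. Moreover, $F_0=s\Pi$ has a pole at $-\rho$. By Lemma 1(1), the rate cannot be less than $\rho$. ∎

### 5.3 Proof of Lemma 1

The proof follows the duality approach to the necessity of Zames–Falb multipliers; see [17] for the stability problem. Here we need exponential weights, and we need several eigenvalues to interact through the functions of individual agents.

**Test networks.** Take $\lambda_1,\dots,\lambda_m\in\mathcal I_0$, with repetitions allowed. Let $\varphi$ be a $1$-strongly convex function on $\mathbb C^m\cong\mathbb R^{2m}$ with a $\kappa$-Lipschitz gradient.

Put $\lambda_l'=\lambda_l$ if $\lambda_l\ne0$, and $\lambda_l'=1$ otherwise. Index the agents by $\sigma\in\{\pm1\}^m$, and set
$$
L=I-\bigotimes_{l=1}^m\begin{bmatrix}1-\lambda_l'/2&\lambda_l'/2\\ \lambda_l'/2&1-\lambda_l'/2\end{bmatrix}.
$$
This is a Laplacian with nonnegative edge weights. Its eigenvalues are $1-\prod_{l\in J}(1-\lambda_l')$ for $J\subseteq\{1,\dots,m\}$, so it satisfies Assumption 1.

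Let $U_\sigma$ multiply coordinate $l$ by $\sigma_l$ if $\lambda_l\ne0$, and leave it unchanged otherwise. Give agent $\sigma$ the function $\varphi(U_\sigma\,\cdot)$. The vector $(\sigma_l)_\sigma$ is an eigenvector of $L$ with eigenvalue $\lambda_l'$. Hence (1) preserves states of the form $\xi_\sigma=U_\sigma\xi$, and on them it reduces to
$$
\xi_l^{k+1}=A(\lambda_l)\xi_l^k+B(\lambda_l)u_l^k,\qquad
y_l^k=C(\lambda_l)\xi_l^k,\qquad u^k=\nabla\varphi(y^k).\tag{15}
$$
Here $l$ indexes the complex coordinates. Reachable states of (15) give reachable states of the network.

**Part 1.** Take $m=1$, the function $\varphi(y)=\frac\kappa2|y|^2-\operatorname{Re}y$, and the zero initial state. Then $p^k=1$ for $k\ge0$, so $q$ is the step response of $-F_\lambda$.

The optimizer is $1/\kappa$ if $\lambda=0$, and $0$ otherwise. Thus $q^k=(\kappa-1)y^k-1$ converges to $-1/\kappa$ or $-1$, respectively, at a geometric rate smaller than $\varrho$. This proves analyticity and gives the values at $z=1$.

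**Excluded trajectories.** Choose finitely many triples $(\lambda_l,z_l,t_l)$ with $\lambda_l\in\mathcal I_0$, $|z_l|=\varrho$, $t_l\ge0$, and $\sum_lt_l=1$. Require that $z_l$ is not an eigenvalue of $A(\lambda_l)$. Set
$$
\gamma_j=-\sum_lt_l\operatorname{Re}\bigl(\overline{F_{\lambda_l}(z_l)}\,z_l^j\bigr),\qquad j\in\mathbb Z.
$$
We claim that no real numbers $a,b$ satisfy
$$
a+b=\gamma_0,\qquad \gamma_j\le a\varrho^{2j}+b\quad(j\ne0).\tag{16}
$$

Suppose they do. By part 1, $\kappa G_{\lambda_l}(z_l)\ne1$. The signals
$$
u_l^k=\frac{\sqrt{t_l}\,z_l^k}{\kappa G_{\lambda_l}(z_l)-1},\qquad
\xi_l^k=\bigl(z_lI-A(\lambda_l)\bigr)^{-1}B(\lambda_l)u_l^k
$$
satisfy the linear equations in (15). Their initial state is reachable by the Cayley–Hamilton theorem. They have $p_l^k=\sqrt{t_l}z_l^k$ and $q_l^k=-F_{\lambda_l}(z_l)p_l^k$, so
$$
\langle q^i,p^j\rangle=\varrho^{2i}\gamma_{j-i}\le a\varrho^{2j}+b\varrho^{2i},
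$$
with equality when $i=j$. Consequently, $q^j$ is a subgradient at $p^j$ of the finite convex function
$$
\psi(p)=\sup_{i\ge0}\bigl(\langle q^i,p\rangle-b\varrho^{2i}\bigr).
$$
Following the idea of convex interpolation [16], define
$$
\varphi(y)=\tfrac12\|y\|^2+\frac1{\kappa-1}\min_p\Bigl\{\psi(p)+\tfrac12\|(\kappa-1)y-p\|^2\Bigr\}.
$$
The minimum is a Moreau envelope, so $\varphi$ is $1$-strongly convex with a $\kappa$-Lipschitz gradient. Since $(\kappa-1)y^j=p^j+q^j$, the minimum for $y^j$ is attained at $p^j$. Hence $\nabla\varphi(y^j)=y^j+q^j=u^j$.

We have constructed a trajectory of (15). Letting $j\to\infty$ gives $\nabla\varphi(0)=0$, so $x^\star=0$. Also $y^0\ne0$, since otherwise $u^0=0$ and $p^0=0$. Thus $\|y^k\|=\varrho^k\|y^0\|$ contradicts the assumed rate, and the claim follows.

**Separation.** For every choice of triples and every $a,b$ with $a+b=\gamma_0$, define
$$
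\delta_j=\frac{\gamma_j-a\varrho^{2j}-b}{1+\varrho^{2j}}\quad(j\ne0),\qquad
\delta_{+\infty}=-b,\qquad\delta_{-\infty}=-a.
$$
Because $|\gamma_j|\le C\varrho^j$, these are continuous functions on the compact space $(\mathbb Z\setminus\{0\})\cup\{\pm\infty\}$. They form a convex set. By the claim, this set misses the open cone of strictly negative functions.

The Hahn–Banach and Riesz representation theorems give a probability measure $\pi$ with $\int\delta\,d\pi\ge0$ for every such $\delta$. Put $\mu_j=2\pi_j/(1+\varrho^{2j})$ for $j\ne0$, and $\mu_0=0$. Then
$$
\sum_j\mu_j\gamma_j\ge a\Bigl(\sum_j\mu_j\varrho^{2j}+2\pi_{-\infty}\Bigr)+b\Bigl(\sum_j\mu_j+2\pi_{+\infty}\Bigr).
$$
The two brackets sum to $2$. They must be equal, since $a-b$ is arbitrary, so both equal $1$. Write $\mu(z)=\sum_j\mu_jz^j$ and use a single triple. We obtain
$$
\mu(1)\le1,\qquad\mu(\varrho^2)\le1,\qquad
\operatorname{Re}\bigl(\overline{F_\lambda(z)}\,(1-\mu(z))\bigr)\ge0.\tag{17}
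$$
By continuity, the last inequality holds for all $|z|=\varrho$ and all $\lambda\in\mathcal I_0$.

**Factorization.** We use the Wiener–Hopf factorization of random walk theory [18], and include a short proof. For a nonnegative sequence $\eta$ on $\mathbb Z$, let $\eta_+$ and $\eta_-$ be its restrictions to $j\ge1$ and $j\le0$. Identify sequences with their generating functions. Starting from zero, iterate
$$
\eta\ \longmapsto\ \mu+\eta_+\eta_-.
$$
The iterates increase coefficientwise.

Fix $t\in\{1,\varrho^2\}$, and suppose that $\alpha=\eta_+(t)$ and $\beta=\eta_-(t)$ are at most $1$. Their next values satisfy $\alpha'+\beta'\le1+\alpha\beta$, with $\alpha'\ge\alpha$ and $\beta'\ge\beta$. Hence $\alpha'\le1+\alpha\beta-\beta\le1$, and similarly $\beta'\le1$.

By monotone convergence, the limit satisfies $\eta_\pm(1)\le1$, $\eta_\pm(\varrho^2)\le1$, and
$$
1-\mu=(1-\eta_+)(1-\eta_-).
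$$
We have $\eta_0<1$, since otherwise $\eta_-=1$ and $\mu=1$, contrary to $\mu_0=0$. Define
$$
H_1(z)=1-\eta_+(\varrho^2/z),\qquad H_2(z)=\frac{1-\eta_-(z)}{1-\eta_0}.
$$
The bounds on $\eta_+(1)$ and $\eta_-(\varrho^2)$ give the first inequality in (3) for both series. The other inequalities hold because $H_1(\varrho^2/z)H_2(z)$ is a positive multiple of $1-\mu(z)$. So this is a $\varrho$-pair.

On $|z|=\varrho$ we have $H_1(\varrho^2/z)=\overline{H_1(z)}$, and (17) gives $\operatorname{Re}(F_\lambda H_1/H_2)\ge0$. By part 1 and (4), this function is analytic on $|z|\ge\varrho$, including infinity. The minimum principle completes the proof. ∎

### 5.4 Proof of Lemma 2

We use the Schwarz lemma and two other classical facts.

- *Carathéodory's inequality.* If $1+2\sum_{k\ge1}c_k\zeta^k$ has nonnegative real part on the unit disk, then $|c_k|\le1$.
- *Chebyshev's extremal property.* Fix $t_0>1$. Among real polynomials of degree at most $k$ bounded by $1$ in absolute value on $[-1,1]$, the Chebyshev polynomial $T_k$ is the unique one with the largest value at $t_0$.

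Put $\zeta=\rho/z$, so that $s=(1-\zeta)/(1+\zeta)$. The region $|z|>\rho$, including infinity, corresponds to $|\zeta|<1$ and to $\operatorname{Re}s>0$. The points $z=\infty$ and $z=1$ correspond to $s=1$ and $s=\epsilon$. Write $R_\lambda=Q_\lambda/M$.

**Removing the interpolation condition.** For $\lambda\in\mathcal I$, we have $R_\lambda=1$ at $s=\epsilon$. By the Schwarz lemma,
$$
\Theta_\lambda=\frac{1-R_\lambda}{1+R_\lambda}\cdot\frac{\epsilon+s}{\epsilon-s}
$$
is analytic and bounded by $1$ on $\operatorname{Re}s>0$. Its value at $s=1$ is real and independent of $\lambda$.

If that value had modulus $1$, all the $\Theta_\lambda$ would be the same constant. The polynomial coefficients of $Q_\lambda$ would then be independent of $\lambda$, contradicting $Q_0(1)\ne M$. Hence $|\Theta_\lambda|<1$. The Richards transform [19]
$$
Y_\lambda=\frac{1-\Theta_\lambda}{1+\Theta_\lambda}=\frac{s-\epsilon R_\lambda}{sR_\lambda-\epsilon}\tag{18}
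$$
therefore has positive real part for $\lambda\in\mathcal I$. Its value $Y_\infty>0$ at $s=1$ is independent of $\lambda$.

The last expression in (18) is a local series, and it also defines $Y_0$ near $\zeta=0$. Introduce
$$
t(\lambda)=\frac{1+1/\chi-2\lambda}{1-1/\chi},
$$
which maps $\mathcal I$ onto $[-1,1]$. We can write
$$
Y_\lambda=Y_\infty\Bigl(1+2\sum_{k\ge1}c_k(t(\lambda))\,\zeta^k\Bigr),\qquad\deg c_k\le k.
$$
Carathéodory's inequality gives $|c_k|\le1$ on $[-1,1]$.

**Passing to the zero eigenvalue.** Fix $0<a<1$ and consider
$$
\Phi(\omega)=1+2\sum_{k\ge1}a^k\omega^kc_k\Bigl(\frac{\omega+\omega^{-1}}2\Bigr).
$$
The $k$th summand is a polynomial in $\omega$. It is bounded by $a^k$ on the unit circle, and hence on the disk. On the circle, $\Phi(\omega)$ is the value of $Y_\lambda/Y_\infty$ at $\zeta=a\omega$ for some $\lambda\in\mathcal I$. Thus $\operatorname{Re}\Phi\ge0$ throughout the disk.

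Take $\omega_0=(\sqrt\chi-1)/(\sqrt\chi+1)$, for which $(\omega_0+\omega_0^{-1})/2=t(0)$. Since $a$ was arbitrary, the series for $Y_0$ converges on $|\zeta|<\omega_0$ and is nonnegative for $0<\zeta<\omega_0$. This interval corresponds to $1/\sqrt\chi<s<1$, where $s>\epsilon$. Inverting (18) there gives
$$
R_0=\frac{s+\epsilon Y_0}{\epsilon+sY_0}\ge\frac\epsilon s.
$$
Letting $s$ decrease to $1/\sqrt\chi=\epsilon\sqrt\kappa$, we obtain
$$
\kappa R_0\ge\sqrt\kappa\qquad\text{at }s=\epsilon\sqrt\kappa.\tag{19}
$$

**The zero eigenvalue is determined.** The function $\kappa R_0$ has nonnegative real part and equals $1$ at $s=\epsilon$. The Schwarz lemma gives
$$
\left|\frac{\kappa R_0-1}{\kappa R_0+1}\right|\le\left|\frac{s-\epsilon}{s+\epsilon}\right|.
$$
By (19), the two fractions are equal and positive at the interior point $s=\epsilon\sqrt\kappa$. They are therefore identical, so $\kappa R_0=s/\epsilon$. Evaluating at $s=1$ gives $M=\kappa\epsilon=\sqrt{\kappa/\chi}$. Substitution into (18) gives
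$$
Y_0=\frac{(\kappa-1)\epsilon s}{s^2-1/\chi}.\tag{20}
$$

**The other eigenvalues are determined.** The generating function of the Chebyshev polynomials is
$$
1+2\sum_{k\ge1}T_k(t(\lambda))\zeta^k
=\frac{1-\zeta^2}{1-2t(\lambda)\zeta+\zeta^2}
=\frac{(1-1/\chi)s}{(1-\lambda)s^2+\lambda-1/\chi}.
$$
Comparison with (20) shows that $c_k(t(0))=T_k(t(0))$ for every $k$. Since $t(0)>1$, the extremal property forces $c_k=T_k$. Consequently,
$$
Y_\lambda=\frac{(\kappa-1)\epsilon s}{(1-\lambda)s^2+\lambda-1/\chi}.
$$
Substituting this into $Q_\lambda=\kappa\epsilon(s+\epsilon Y_\lambda)/(\epsilon+sY_\lambda)$ and using $\kappa\epsilon^2=1/\chi$ gives (6). ∎

### 5.5 Proof of Lemma 3

After discarding finitely many algorithms, choose $\varrho_m\in(\rho,1)$ that exceeds the rate of algorithm $m$ and tends to $\rho$. Lemma 1 supplies $\varrho_m$-pairs such that
$$
Q_\lambda^{(m)}=F_\lambda^{(m)}H_1^{(m)}/H_2^{(m)}
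$$
has nonnegative real part on $|z|>\varrho_m$ for $\lambda\in\mathcal I_0$. This series is local and has constant term $1$.

By Carathéodory's inequality, its coefficient of $z^{-k}$ is bounded by $2\varrho_m^k$ on $\mathcal I_0$. By (3), the corresponding coefficients of $H_1^{(m)}$ and $H_2^{(m)}$ are bounded by $\varrho_m^{2k}$. Polynomials of bounded degree that are uniformly bounded on $\mathcal I$ form a precompact set. A diagonal argument therefore gives a subsequence along which all coefficients converge.

The same bounds show that $Q_\lambda^{(m)}$, $H_1^{(m)}$, and $H_2^{(m)}$ converge locally uniformly on $|z|>\rho$. By Fatou's lemma, the limits $H_1,H_2$ satisfy (3) with $\varrho=\rho$. By Lemma 1(1), the limit $Q_\lambda$ satisfies the hypotheses of Lemma 2 with $M=H_1(1)/H_2(1)$. Hence $\Pi=H_2/H_1$ satisfies T1–T2, and $F_\lambda^{(m)}\to\Pi Q_\lambda^\star$.

Finally, suppose that each algorithm has at most $N$ states, and fix $\lambda\in(1/\chi,1)$. By Kronecker's theorem, a series $\sum_{k\ge0}c_kz^{-k}$ is rational of degree at most $N$ exactly when its Hankel matrix $(c_{i+j-1})_{i,j\ge1}$ has rank at most $N$. Vanishing of minors is preserved by coefficientwise limits. Thus $\Pi Q_\lambda^\star$ is rational of degree at most $N$. It follows that $\Pi$ is rational, and (7) gives $3+\deg\Pi\le N$. ∎
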